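\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\mal}{\mathbin{\scriptstyle\bullet}}
\newcommand{\E}{\mathscr E}
\newcommand{\F}{\mathscr F}
\newcommand{\D}{\mathscr D}

\begin{document}
\title{Myopic utility maximization beyond\\ constant relative risk aversion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A utility function is myopic in a given market if, for every endowment, one strategy is optimal for all horizons. For continuous asset prices and $C^4$ utility functions satisfying the Inada conditions, we find all utility functions that are myopic in at least one market with a nonzero risk premium, subject to a Lindeberg-type condition at short horizons. Up to scaling, they are logarithmic utility, power utility, and one further one-parameter family, which contains the logarithmic integral. Without the Lindeberg condition, we characterize the markets in which a member of this family is myopic, in terms of the clock that turns a power of the growth optimal portfolio into a squared Bessel process. Such markets can have an equivalent local martingale measure, but not a bounded Sharpe ratio.

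\medskip
\noindent Key words: utility maximization, myopic portfolios, horizon dependence, Bessel processes, martingale method
\end{abstract}

\section{Introduction}
An investor who maximizes expected utility from terminal wealth is called \emph{myopic} if her optimal strategy does not depend on her horizon. The question of when this happens goes back to Mossin \cite{mossin}. He found that logarithmic and power utility are the only utility functions that are myopic in all markets with serially independent returns. Hakansson \cite{hakansson} showed that only the logarithm remains if serial dependence is allowed (cf.\ also \cite{baucells,gollier}).

In continuous time, random investment opportunities typically create a hedging demand that depends on the horizon (cf.\ \cite{merton,kim}). Kallsen and Muhle-Karbe \cite{kmk} proved that power utility is nevertheless myopic whenever the returns have independent increments conditionally on a factor process. Their assumptions were recently simplified by \v Cern\'y and Ruf \cite{cerny}. Continuity in the horizon is studied in \cite{larsenyu}. In \cite{henderson,musiela}, horizon dependence is removed by letting the utility function change over time, and in \cite{pirvu} by adding a correction to wealth.

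The results on myopia just mentioned either prescribe the utility function or require myopia in a whole class of markets. But an investor faces only one market. We therefore ask which utility functions are myopic in \emph{some} market, and in which markets they are. One might expect constant relative risk aversion to be necessary here as well. It is not. For $\beta>0$, define $u_\beta$ by
\begin{equation}\label{e:intro}
u_\beta'\Big(\int_0^v e^{s^\beta}ds\Big)=\frac1v,\qquad v>0.
\end{equation}
For example, $u_1'(x)=1/\log(1+x)$, so that $u_1$ is the logarithmic integral of $1+x$. If the stock price follows $dS=dt+\sqrt S\,dW$, an investor with utility $u_1$ and current wealth $V$ holds the amount $(1+V)\log(1+V)$ in the stock, whatever her horizon.

Our results concern continuous asset prices with a nonzero risk premium, and $C^4$ utility functions on $(0,\infty)$ satisfying the Inada conditions. The filtration is arbitrary, so the market may be incomplete and non-Markovian, and its coefficients may jump.
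\begin{enumerate}
\item Under a Lindeberg-type condition at short horizons, the utility functions that are myopic in some market are, up to scaling, exactly the logarithm, the powers and the functions $u_\beta$ (Theorem \ref{t:main}). Each of them is myopic in a market with an equivalent local martingale measure.
\item Without that condition, we characterize the markets in which $u_\beta$ is myopic and give the optimal strategy (Theorem \ref{t:markets}). The $\beta$-th power of the growth optimal portfolio is always a squared Bessel process run with some clock $A$. If $1/\beta$ is not an integer, $u_\beta$ is myopic if and only if, for each $t$, the variable $A_t^{1/\beta}$ is integrable and knowing it in advance does not change the drift of the returns. For integer $1/\beta$, the condition involves only the powers of $A_t$ up to $1/\beta$.
\item If the Sharpe ratio is bounded, myopia in a single market forces constant relative risk aversion, and no Lindeberg condition has to be assumed (Corollary \ref{c:mossin}).
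\end{enumerate}
To our knowledge, the functions $u_\beta$ have not appeared in portfolio theory before. The continuous case of \cite{kmk} takes the place of the parameter value $\beta=0$, with geometric Brownian motion instead of a Bessel process. Continuity of prices cannot be dropped, because there is a market with jumps in which every utility function is myopic. We do not know whether the Lindeberg condition can be dropped from Theorem \ref{t:main}.

The idea of the proof is as follows. The marginal utility of a myopic investor, multiplied by the growth optimal portfolio, solves an ordinary differential equation along each path. Optimality means that the forecasts of its solution have no covariation with the returns. This has to hold for all endowments in the same market. Comparing two endowments over a short horizon eliminates the market and leaves a differential equation for the utility function alone.

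Section 2 contains the setup and the optimality conditions. The main results are proved in Section 3, and Section 4 gives examples. Two auxiliary results on martingales are deferred to the appendix.

Our notation follows \cite{js}. Thus $\vartheta\mal X$ is the stochastic integral of $\vartheta\in L(X)$, $\E(X)$ is the stochastic exponential, and $I_t=t$. The letter $C$ denotes finite positive constants that may change from line to line.

\section{Setup}
Let $T>0$ and let $(\Omega,\F,(\F_t)_{t\in[0,T]},P)$ satisfy the usual conditions. The $\sigma$-field $\F_0$ need not be trivial. A \emph{market} consists of a bank account with price $1$ and risky assets $S^i=S^i_0\E(X^i)$, $i=1,\dots,d$, whose returns satisfy the following standing assumption.

\begin{assumption}\label{a:market}
We have $X=b\mal I+M$, where $M$ is a continuous local martingale with $M_0=0$ and $[M,M]=c\mal I$. Moreover, $b=c\lambda$ for a predictable process $\lambda$, and
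$$k:=\lambda^\top c\lambda,\qquad K:=k\mal I$$
satisfy $K_T<\infty$ and $P(K_h>0)>0$ for all $h>0$.
\end{assumption}

The process $k$ is the squared maximal Sharpe ratio. The existence of $\lambda$ with $K_T<\infty$ is the condition of no unbounded profit with bounded risk (cf.\ \cite{kk}). The last requirement excludes markets without risk premium. Unless $K$ vanishes identically, it can be arranged by moving the origin of time. We put
$$N:=\lambda\mal M,\qquad G:=\E(\lambda\mal X)=\exp(N+K/2).$$
Then $[N,N]=K$, and $G$ is the \emph{growth optimal portfolio}.

A strategy $\vartheta\in L(X)=L(M)$ specifies the amounts of money held in the risky assets. For an endowment $x>0$, its wealth process $V=x+\vartheta\mal X$ is \emph{admissible} if $V\ge0$. Let $\D$ be the set of nonnegative processes of the form $D_0+\vartheta\mal M$ with a constant $D_0>0$. By integration by parts, $V$ is an admissible wealth process if and only if $V/G\in\D$.

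A \emph{utility function} is a function $u\in C^4((0,\infty))$ with $u'>0>u''$, $u'(0+)=\infty$ and $u'(\infty)=0$. We set $u(0):=u(0+)$, and an expectation is $-\infty$ if the negative part is not integrable. An admissible $V$ is \emph{optimal for the horizon $t$} if $u(V_t)$ is integrable and $E(u(V'_t))\le E(u(V_t))$ for all admissible $V'$ with the same endowment. By strict concavity, $V_t$ is then unique.

\begin{defi}
A utility function $u$ is \emph{myopic} in a market if for every $x>0$ there is an admissible $V^x$ with endowment $x$ that is optimal for all horizons $t\in(0,T]$. In this case, $u$ is called \emph{regular} in the market if for all $x,\delta>0$,
\begin{equation}\label{e:reg}
E\big((1+u(V^x_h)^+)1_{\{K_h>\delta\}}\big)=o\big(E(K_h^2\wedge1)\big),\qquad h\downarrow0.
\end{equation}
\end{defi}

Condition \eqref{e:reg} is the Lindeberg condition of the introduction. It says that short horizons are not dominated by rare bursts of the Sharpe ratio. If $k$ is bounded, its left-hand side vanishes for small $h$. Further sufficient conditions are given after Theorem \ref{t:main}.

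We call $u$ \emph{equivalent} to each function $x\mapsto a_1u(a_2x)+a_3$ with $a_1,a_2>0$ and $a_3\in\mathbb R$. Myopia and regularity are invariant under this relation. For a utility function $u$, let $J$ be the inverse of $1/u'$ and put
$$R:=-\frac{u'}{u''},\qquad \gamma(v):=\frac{vJ''(v)}{2J'(v)}.$$
Then $J$ is an increasing $C^3$ diffeomorphism of $(0,\infty)$, the function $\gamma$ is $C^1$, and the risk tolerance $R$ satisfies $R(J(v))=vJ'(v)$. For constant relative risk aversion $p$ we have $\gamma\equiv(1-p)/(2p)$. Up to a positive factor and a change of variable, $\gamma$ is the function that drives the wealth correction in \cite{pirvu}.

\subsection*{The functions $u_\beta$}
For $\beta>0$, formula \eqref{e:intro} defines a utility function with
$$J(v)=J_\beta(v):=\int_0^ve^{s^\beta}ds,\qquad \gamma(v)=\frac\beta2v^\beta.$$
We choose the additive constant so that, for $z=J_\beta(v)$,
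$$u_\beta(z)=\log v+\sum_{n\ge1}\frac{v^{n\beta}}{n!\,n\beta},\qquad zu_\beta'(z)=\sum_{n\ge0}\frac{v^{n\beta}}{n!\,(1+n\beta)}.$$
Comparing coefficients and using $\log v\le v^\beta/\beta$, we get
\begin{equation}\label{e:bounds}
1\le zu_\beta'(z)\le e^{v^\beta},\qquad 1+u_\beta(z)^+\le(3+2/\beta)\,zu_\beta'(z).
\end{equation}
The series also show that $u_\beta$ is unbounded above and that $zu_\beta'(z)/u_\beta(z)\to1$ as $z\to\infty$. The relative risk aversion equals $\int_0^1\exp(-(1-r^\beta)v^\beta)dr$. It falls from $1$ to $0$ as wealth grows.

\subsection*{Optimality conditions}
\begin{defi}\label{d:neutral}
Fix a horizon $t$ and let $D\in\D$ be strictly positive on $[0,t]$. An $\F_t$-measurable random variable $H$ is \emph{$D$-neutral} if $D_tH$ is integrable and the c\`adl\`ag \emph{forecast process}
$$L_s:=E(D_tH|\F_s)/D_s,\qquad s\in[0,t],$$
satisfies $[L,M^i]=0$ for $i=1,\dots,d$. We call $H$ \emph{exogenous} if $g(H)$ is $1$-neutral for all bounded Borel functions $g$.
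\end{defi}

By Lemma \ref{l:neutral}(1), $H$ is exogenous if and only if $M$ remains a local martingale on $[0,t]$ when $\sigma(H)$ is added to the filtration. This is the invariance of characteristics assumed in \cite{kmk}, with one random variable in place of the path of a factor. For the quadratic variation of a continuous local martingale, the condition was studied by Tehranchi \cite{tehranchi}.

The next lemma is the usual first-order condition of duality theory (cf.\ \cite{ks,lz}). We prove it because we assume neither a martingale measure nor a bound on the asymptotic elasticity.

\begin{lemma}\label{l:foc}
An admissible $V$ is optimal for the horizon $t$ if and only if $V>0$ on $[0,t]$, $u(V_t)^+$ is integrable, and $G_tu'(V_t)$ is $(V/G)$-neutral.
\end{lemma}

\begin{proof}
Write $x=V_0$, $D=V/G$ and $H=G_tu'(V_t)$. Let $V'$ be admissible with endowment $x$.

Suppose $V$ is optimal. For $\varepsilon\in(0,1]$ put $Z=(1-\varepsilon)V'_t+\varepsilon x$. The quotients
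$$\frac{u(V_t+r(Z-V_t))-u(V_t)}{r},\qquad r\in(0,1],$$
have nonpositive expectation and are bounded below by $u(\varepsilon x)-u(V_t)$. They increase to $u'(V_t)(Z-V_t)$ as $r\downarrow0$. Hence this limit is integrable with nonpositive expectation. The case $\varepsilon=1$ shows that $V_t>0$ and that $(1+V_t)u'(V_t)$ is integrable. As $D$ is a nonnegative supermartingale, $V>0$ on $[0,t]$. Letting $\varepsilon\downarrow0$ gives
\begin{equation}\label{e:foc}
E(u'(V_t)V'_t)\le E(u'(V_t)V_t).
\end{equation}
Now take $M^{D,i}$ and $\tau$ as in Lemma \ref{l:neutral}(1). For small $\varepsilon$, the processes $D(1\pm\varepsilon M^{D,i}_{\cdot\wedge\tau})$ belong to $\D$. Applying \eqref{e:foc} to the two corresponding wealth processes yields $E(D_tHM^{D,i}_\tau)=0$. So $H$ is $D$-neutral.

Conversely, let $H$ be $D$-neutral with forecast process $L$. Lemma \ref{l:neutral}(2), applied to $V'/G$, gives $E(u'(V_t)V'_t)\le xE(L_0)=E(u'(V_t)V_t)<\infty$. With $V'=x$ we see that $u'(V_t)$ is integrable. Since $u(V_t)\ge u(x)-xu'(V_t)$ and $u(V_t)^+$ is integrable, $u(V_t)$ is integrable too. Optimality follows from $u(V'_t)\le u(V_t)+u'(V_t)(V'_t-V_t)$.
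\end{proof}

We show next that a myopic investor maximizes the instantaneous drift of her utility, in the spirit of the local utility maximization of \cite{kallsen}.

\begin{lemma}\label{l:local}
If $V$ is optimal for all horizons, then
\begin{equation}\label{e:rule}
V=V_0+(R(V)\lambda)\mal X.
\end{equation}
A positive continuous adapted process $V$ satisfies \eqref{e:rule} if and only if $\Phi:=Gu'(V)$ satisfies
\begin{equation}\label{e:ode}
d\Phi=\Phi\,\gamma(G/\Phi)\,dK.
\end{equation}
\end{lemma}

\begin{proof}
Let $V=x+\vartheta\mal X$ be optimal for all horizons. It is positive by Lemma \ref{l:foc}. Comparison with the strategies that stop trading at time $s$ on a set in $\F_s$ shows that $u(V)$ is a submartingale. Put $\vartheta^*=R(V)\lambda$. For $n>x\vee x^{-1}$, let $\tau$ be the minimum of $T$ and the first time at which $V$ leaves $(1/n,n)$ or $K+(\vartheta^\top c\vartheta)\mal I$ reaches $n$.

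For $m\in\mathbb N$ and $t_j=j2^{-m}T$, define competitors $V^j$ as follows. On $\{\tau\le t_j\}$, let $V^j=V$. On $\{\tau>t_j\}$, let $V^j$ agree with $V$ up to $t_j$ and then follow $\vartheta^*$. Trading stops at the time $\tau_j$ which is the earlier of $\tau$ and the exit of $V^j$ from $(1/(2n),2n)$. Optimality for the horizons $t_{j+1}$ gives
\begin{equation}\label{e:sum}
\sum_{j<2^m}E\Big(1_{\{\tau>t_j\}}\big(u(V^j_{t_{j+1}})-u(V_{t_j})\big)\Big)\le E(u(V_{\tau(m)}))-u(x),
\end{equation}
where $\tau(m)$ is the first grid point not smaller than $\tau$. By It\^o's formula, the left-hand side equals
$$E\Big(\sum_{j<2^m}1_{\{\tau>t_j\}}\int_{t_j}^{t_{j+1}\wedge\tau_j}\Big(u'(V^j)R(V)+\frac12u''(V^j)R(V)^2\Big)dK\Big).$$
The paths of $V$ and $\vartheta^*\mal X$ are uniformly continuous. Hence, as $m\to\infty$, the distance between $V^j$ and $V$ on $[t_j,t_{j+1}\wedge\tau]$ tends to zero uniformly in $j$, and eventually no exit occurs in these intervals. By bounded convergence, the expression tends to $\frac12E(\int_0^\tau u'(V)R(V)dK)$.

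On the right-hand side of \eqref{e:sum}, the variables $u(V_{\tau(m)})$ are dominated by the uniformly integrable family $E(u(V_T)|\F_{\tau(m)})$. By Fatou's lemma and It\^o's formula, its upper limit is at most
$$E(u(V_\tau))-u(x)=\frac12E\Big(\int_0^\tau u'(V)R(V)dK+\int_0^\tau u''(V)(\vartheta-\vartheta^*)^\top c(\vartheta-\vartheta^*)dt\Big).$$
Since $u''<0$, we have $c(\vartheta-\vartheta^*)=0$ almost everywhere on $[0,\tau]$. Letting $n\to\infty$ and using $b=c\lambda$, we obtain \eqref{e:rule}.

For the second assertion, write $V=J(v)$ with $v=G/\Phi$. Then \eqref{e:rule} reads $dV=vJ'(v)(dN+dK)$. By It\^o's formula this is equivalent to $d\log v=dN+(\frac12-\gamma(v))dK$, which is \eqref{e:ode}.
\end{proof}

\section{Myopic investors}
We can now state the classification.

\begin{theorem}\label{t:main}
For a utility function $u$, the following are equivalent.
\begin{enumerate}
\item There is a market satisfying Assumption \ref{a:market} in which $u$ is myopic and regular.
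\item There is such a market with one risky asset and an equivalent local martingale measure.
\item $u$ is equivalent to $\log x$, to $x^{1-p}/(1-p)$ for some $p\in(0,\infty)\setminus\{1\}$, or to $u_\beta$ for some $\beta>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly 2 implies 1. For logarithmic and power utility, Statement 2 holds with the Black--Scholes model with nonzero drift. For $u_\beta$ it is shown in Proposition \ref{p:example}, whose proof does not use the present theorem. It remains to prove that 1 implies 3.

\emph{Step 1}: Fix $v>0$ and let $V=V^x$ for $x=J(v)$. Put $D=V/G$ and $\Psi=vGu'(V)$. By Lemma \ref{l:local},
$$\Psi=1+f\mal K,\qquad f:=\Psi\,\gamma(ve^{N+K/2}/\Psi).$$
For $\eta\in(0,1]$ and $h\in(0,T]$, define
$$\sigma:=h\wedge\inf\{t:|N_t|\vee K_t\ge\eta\}.$$
Before $\sigma$, the process $f$ is bounded by a constant as long as $\Psi\in[1/2,2]$. So for all sufficiently small $\eta$ we have $\Psi\in[1/2,2]$ and $|\Psi-1|\le CK$ on $[0,\sigma]$. We consider only such $\eta$. Then $V$ and $D$ are bounded and bounded away from zero on $[0,\sigma]$. Since $\gamma$ is $C^1$,
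\begin{equation}\label{e:taylor}
|f-\gamma(v)-v\gamma'(v)N|\le\varepsilon(\eta)|N|+CK\qquad\text{on }[0,\sigma],
\end{equation}
where $\varepsilon(\eta)\to0$ as $\eta\to0$. Here and below, $C$ and the function $\varepsilon$ may depend on $u$ and $v$, but not on $h$, and $C$ does not depend on $\eta$.

By Lemma \ref{l:foc}, $\Psi_h$ is $D$-neutral. Let $L\ge0$ be its forecast process, and note that $L_\sigma=\Psi_\sigma$ on $\{\sigma=h\}$. By Lemma \ref{l:neutral}(2), $L$ and $LN$ are local martingales. On $[0,\sigma]$ they are dominated by a multiple of the martingale $DL$, so $L^\sigma$ and $(LN)^\sigma$ are martingales. Consequently, $N^\sigma$ is also a martingale under the finite measure
$$P':=(1+L_\sigma)\cdot P.$$
We write $E'$ for integration with respect to $P'$.

\emph{Step 2}: We claim that
\begin{equation}\label{e:Lbound}
L_\sigma\le C\,E(1+u(V_h)^+|\F_\sigma).
\end{equation}
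Let $\xi=V_hu'(V_h)$, so that $E(\xi|\F_\sigma)=D_\sigma L_\sigma/v$. Choose $\ell>0$, independent of $h$ and $\eta$, with $V_\sigma\ge2\ell$. Lemma \ref{l:neutral}(2), applied to $1/G$, gives
$$E(u'(V_h)|\F_\sigma)\le\frac{L_\sigma}{vG_\sigma}=\frac{E(\xi|\F_\sigma)}{V_\sigma}\le\frac{E(\xi|\F_\sigma)}{2\ell}.$$
By concavity, $\xi\le\ell u'(V_h)+u(V_h)-u(\ell)$. Hence $E(\xi|\F_\sigma)\le2E(u(V_h)-u(\ell)|\F_\sigma)$, which implies \eqref{e:Lbound}.

\emph{Step 3}: We show that the event $\{\sigma<h\}$ is negligible. Put
\begin{align*}
q&:=P'(\sigma<h),&\kappa&:=E(K_h^2\wedge1),\\
\alpha_1&:=E\Big(\int_0^\sigma N\,dK\Big),&\alpha_2&:=E\Big(\int_0^\sigma N^2dK\Big).
\end{align*}
Fix $\eta$. By the Markov and Burkholder--Davis--Gundy inequalities under $P'$, there is a constant $C_\eta$, depending only on $\eta$, such that for every $\delta>0$,
$$q\le\eta^{-6}E'(N_\sigma^6)+\eta^{-3}E'(K_\sigma^3)\le C_\eta E'(K_\sigma^3)\le C_\eta\big(\delta E'(K_\sigma^2)+P'(K_\sigma>\delta)\big).$$
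Since $K_\sigma\le K_h\wedge1$, and $L_\sigma\le2$ on $\{\sigma=h\}$, we have $E'(K_\sigma^2)\le3\kappa+q$. By \eqref{e:Lbound} and \eqref{e:reg}, $P'(K_\sigma>\delta)=o(\kappa)$ as $h\downarrow0$. Thus
$$(1-C_\eta\delta)q\le3C_\eta\delta\kappa+o(\kappa).$$
As $\delta$ is arbitrary, $q=o(\kappa)$.

It\^o's formula gives $\alpha_2=E(N_\sigma^4)/6$. By the inequalities of Burkholder--Davis--Gundy and Doob,
\begin{equation}\label{e:bdg}
E(K_\sigma^2)\le C\alpha_2.
\end{equation}
Therefore $0<\kappa\le E(K_\sigma^2)+P(\sigma<h)\le C\alpha_2+q$. It follows that $\alpha_2>0$ for small $h$ and that
\begin{equation}\label{e:q}
q=o(\alpha_2),\qquad h\downarrow0.
\end{equation}

\emph{Step 4}: We derive a differential equation for $\gamma$. Integration by parts and $E(L_\sigma N_\sigma)=0$ yield
$$\Big|E\Big(\int_0^\sigma Nf\,dK\Big)\Big|=|E(\Psi_\sigma N_\sigma)|=\big|E\big((\Psi_\sigma-L_\sigma)N_\sigma1_{\{\sigma<h\}}\big)\big|\le2q.$$
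We insert \eqref{e:taylor} and use $\int_0^\sigma|N|K\,dK\le\eta K_\sigma^2$ together with \eqref{e:bdg}. This gives
$$|\gamma(v)\alpha_1+v\gamma'(v)\alpha_2|\le2q+(\varepsilon(\eta)+C\eta)\alpha_2.$$
In view of \eqref{e:q},
\begin{equation}\label{e:key}
\lim_{\eta\downarrow0}\,\limsup_{h\downarrow0}\Big|\gamma(v)\frac{\alpha_1}{\alpha_2}+v\gamma'(v)\Big|=0.
\end{equation}
The ratio $\alpha_1/\alpha_2$ does not depend on $v$. Eliminating it between two values $v$ and $w$, we obtain
$$v\gamma'(v)\gamma(w)=w\gamma'(w)\gamma(v),\qquad v,w>0.$$
If $\gamma(w)\ne0$ for some $w$, then $v\gamma'(v)=\beta\gamma(v)$ for all $v$, where $\beta=w\gamma'(w)/\gamma(w)$. In every case, therefore,
$$\gamma(v)=\gamma_1v^\beta\qquad\text{for some }\gamma_1,\beta\in\mathbb R.$$

\emph{Step 5}: We solve $(\log J')'=2\gamma(v)/v$ subject to $J(0+)=0$ and $J(\infty)=\infty$. If $\gamma$ is constant, then $J'(v)=Cv^{2\gamma}$. This requires $2\gamma>-1$, and $u$ has the constant relative risk aversion $1/(1+2\gamma)$.

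Otherwise $\beta\gamma_1\ne0$ and
$$J'(v)=C\exp(2\gamma_1v^\beta/\beta).$$
If $\gamma_1<0<\beta$, then $J$ is bounded. If $\gamma_1<0$ and $\beta<0$, then $J'$ is not integrable at zero. Hence $\gamma_1>0$. By \eqref{e:ode}, we have for every endowment $x$ that
$$0<\big(G_Tu'(V^x_T)\big)^\beta=u'(x)^\beta+\beta\gamma_1\int_0^TG^\beta dK.$$
If $\beta<0$, letting $x\downarrow0$ gives $K_T=0$, contrary to Assumption \ref{a:market}. So $\beta>0$. Then $J(v)$ is a positive multiple of $J_\beta((2\gamma_1/\beta)^{1/\beta}v)$, which means that $u$ is equivalent to $u_\beta$.
\end{proof}

\noindent\textbf{Remarks.}
\begin{enumerate}
\item Suppose that $K_h/h$ converges in $L^2$ as $h\downarrow0$, to a limit that is not almost surely zero. Fatou's lemma gives $\liminf E(K_h^2\wedge1)/h^2>0$, and uniform integrability gives $P(K_h>\delta)=o(h^2)$. So every myopic $u$ that is bounded above is regular.
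\item If this convergence holds in $L^4$, then $P(K_h>\delta)=o(h^4)$. In this case a myopic $u$ is regular provided that, for each $x$, $u(V^x_t)^+$ is square-integrable for some $t>0$. This follows from the Cauchy--Schwarz inequality, because $u(V^x)^+$ is a submartingale.
\item Unless $\gamma\equiv0$, relation \eqref{e:key} says that $\alpha_1/\alpha_2$ approaches $-\beta$. Hence the market determines the exponent $\beta$ of all its regular myopic utility functions other than the logarithm, with $\beta=0$ for power utility.
\end{enumerate}

We turn to the markets in which $u_\beta$ is myopic. Fix $\beta>0$ and define
$$A:=\frac{\beta^2}4\,G^\beta\mal K.$$
By It\^o's formula, $Y:=G^\beta$ satisfies
\begin{equation}\label{e:bessel}
dY=(2+2/\beta)\,dA+\beta Y\,dN,\qquad d[Y,Y]=4Y\,dA.
\end{equation}
So in every market, $Y$ is a squared Bessel process of dimension $2+2/\beta$ run with the clock $A$ (cf.\ \cite[Chapter XI]{ry}). Myopia turns out to be a property of this clock. For $x>0$ put
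\begin{equation}\label{e:solution}
\Phi^x:=\big(u_\beta'(x)^\beta+2A\big)^{1/\beta},\qquad V^x:=J_\beta(G/\Phi^x),\qquad D^x:=V^x/G.
\end{equation}

\begin{theorem}\label{t:markets}
Suppose Assumption \ref{a:market} holds and let $\beta>0$.
\begin{enumerate}
\item If $A_t$ is exogenous and $E(A_t^{1/\beta})<\infty$ for all $t\le T$, then $u_\beta$ is myopic.
\item If $1/\beta$ is not an integer, this condition is also necessary.
\item If $1/\beta=n$ is an integer, $u_\beta$ is myopic if and only if $1,A_t,\dots,A_t^n$ are $D^x$-neutral for all $x>0$ and all horizons $t\le T$.
\end{enumerate}
Whenever $u_\beta$ is myopic, the optimal wealth process is $V^x$ from \eqref{e:solution}, and the optimal strategy is $R(V^x)\lambda$.
\end{theorem}

\begin{proof}
\emph{Step 1}: For $u_\beta$, equation \eqref{e:ode} reads $d(\Phi^\beta)=2\,dA$. By Lemma \ref{l:local}, $V^x$ is therefore the wealth process of the strategy $R(V^x)\lambda$, and no other process can be optimal for all horizons. By \eqref{e:bounds}, $u_\beta(V^x_t)^+\le CD^x_t\Phi^x_t$. So Lemma \ref{l:foc} shows that $u_\beta$ is myopic if and only if
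\begin{equation}\label{e:crit}
\Phi^x_t\text{ is $D^x$-neutral for all $x>0$ and $t\le T$.}
\end{equation}
From now on we fix $x$ and $t$ and write $D=D^x$, $\Phi=\Phi^x$ and $a=u_\beta'(x)^\beta$.

\emph{Step 2}: Assume the condition in Statement 1. For $j\in\mathbb N$, let $H^j=\Phi_t1_{\{A_t\le j\}}$ and $L^j_s=E(H^j|\F_s)$. The martingale $L^j$ is bounded, and $[L^j,M]=0$ because $A_t$ is exogenous. Hence $DL^j$ is a local martingale. Moreover, $L^j$ vanishes on $\{A>j\}$. So $DL^j$ is of class (D) by Lemma \ref{l:classD}, and
$$E(D_tH^j|\F_s)=D_sE(H^j|\F_s),\qquad s\le t.$$
In particular, $H^j$ is $D$-neutral. Monotone convergence gives
\begin{equation}\label{e:product}
E(D_t\Phi_t|\F_s)=D_sE(\Phi_t|\F_s),\qquad s\le t,
\end{equation}
and thus $E(D_t\Phi_t)=xE(\Phi_t)<\infty$. By the closedness in Lemma \ref{l:neutral}(1), $\Phi_t$ is $D$-neutral. This proves Statement 1.

\emph{Step 3}: Assume \eqref{e:crit}. For $x'\ge x$ we have $D\le D^{x'}$, so $\Phi^{x'}_t$ is $D$-neutral by Lemma \ref{l:neutral}(2). In other words,
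\begin{equation}\label{e:family}
(a-r+2A_t)^{1/\beta}\text{ is $D$-neutral for all }r\in[0,a).
\end{equation}
If $1/\beta=n$ is an integer, these variables span the same vector space as $1,A_t,\dots,A_t^n$. This gives the necessity in Statement 3. Sufficiency holds because $\Phi_t$ is then a polynomial of degree $n$ in $A_t$.

\emph{Step 4}: Assume \eqref{e:crit} and that $1/\beta$ is not an integer. Put $Z=(a+2A_t)^{-1}\in(0,1/a]$, and let $m=M^{D,i}_\tau$ be one of the bounded variables in Lemma \ref{l:neutral}(1). The variable in \eqref{e:family} equals $\Phi_t(1-rZ)^{1/\beta}$. The binomial series converges uniformly in $Z$, so
$$\sum_{j\ge0}\binom{1/\beta}{j}(-r)^jE(D_t\Phi_tZ^jm)=0,\qquad r\in[0,a).$$
None of the binomial coefficients vanishes. Hence all moments of the finite signed measure $F\mapsto E(D_t\Phi_tm1_F(Z))$ on $[0,1/a]$ are zero, and so is the measure itself.

Let $g$ be a bounded Borel function. Then $g(A_t)/\Phi_t$ is a bounded Borel function of $Z$, whence $E(D_tg(A_t)m)=0$. Thus $g(A_t)$ is $D$-neutral. Its forecast process is bounded by $\sup|g|$, because $D$ is a supermartingale. By Lemma \ref{l:neutral}(2) it is a local martingale, so it equals $E(g(A_t)|\F_s)$. Therefore $g(A_t)$ is $1$-neutral, and $A_t$ is exogenous. Finally, Lemma \ref{l:neutral}(2) with $D'=1$ gives $E(\Phi_t)\le E(D_t\Phi_t)/x<\infty$. This proves Statement 2.
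\end{proof}

\noindent\textbf{Remarks.}
\begin{enumerate}
\item For power utility, put $\gamma=(1-p)/(2p)$. Then \eqref{e:ode} gives $\Phi=x^{-p}e^{\gamma K}$ and $V/G=x\E(2\gamma N)$. By Lemmas \ref{l:foc} and \ref{l:local}, power utility is myopic if and only if $e^{\gamma K_t}$ is $\E(2\gamma N)$-neutral for all $t$.
\item Step 2 also applies to power utility, with $K$ in place of $A$ and Novikov's criterion in place of Lemma \ref{l:classD}. So power utility is myopic if each $K_t$ is exogenous and $E(e^{\gamma K_T})<\infty$. For continuous prices and finite expected utility, this recovers the optimality statement of \cite[Theorem 3.1]{kmk}.
\end{enumerate}

The two theorems show when Mossin's conclusion can be drawn from a single market.

\begin{cor}\label{c:mossin}
Let $u$ be myopic in a market satisfying Assumption \ref{a:market}. Then $u$ has constant relative risk aversion in each of the following cases.
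\begin{enumerate}
\item The process $k$ is bounded.
\item $u$ is bounded above, and $K_h/h$ has a nonzero limit in $L^2$ as $h\downarrow0$.
\item $u$ is regular, $u(\infty)>0$ and $\limsup_{x\to\infty}xu'(x)/u(x)<1$.
\end{enumerate}
\end{cor}

\begin{proof}
In each case $u$ is regular, so by Theorem \ref{t:main} it suffices to exclude $u_\beta$. In Cases 2 and 3 this is immediate, since $u_\beta$ is unbounded with asymptotic elasticity $1$.

Suppose that $k$ is bounded and $u_\beta$ is myopic. For $\theta>1$, let $\rho$ be the first time at which $|N+\theta K|=\pi/2$. Let $D'$ be the process
$$\operatorname{Re}\E((i-\theta)N)=\exp\big(-\theta N+(1-\theta^2)K/2\big)\cos(N+\theta K)$$
stopped at $\rho$. It belongs to $\D$, starts at $1$, is bounded, and vanishes from $\rho$ on. Up to $\rho$ we have $G\le\exp(\pi/2-(\theta-1/2)K)$ and hence
$$A\le a_\theta:=\frac{\beta e^{\beta\pi/2}}{4\theta-2}.$$
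Fix $x>0$. By \eqref{e:bounds}, $D^x\ge1/\Phi^x$, so $D'/D^x$ is bounded. Let $L$ be the forecast process of the $D^x$-neutral variable $\Phi^x_T$. Applying Lemma \ref{l:neutral}(2) to the constant $1$ and to $D'$, we find
$$E(\Phi^x_T)\le E(L_0)=E(D'_T\Phi^x_T)\le\big(u_\beta'(x)^\beta+2a_\theta\big)^{1/\beta}.$$
Letting $\theta\to\infty$ gives $A_T=0$. This contradicts Assumption \ref{a:market}.
\end{proof}

\section{Examples}
In this section there is one risky asset, and $W$ is a standard Brownian motion.

\subsection*{Constant elasticity of variance with an independent factor}
Let $\beta>0$ and $\nu\ge0$. Let $B$ be a Brownian motion independent of $W$, and suppose that $W$ and $B$ generate the filtration. Put $y=\E(\nu B)$ and consider
\begin{equation}\label{e:cev}
dS=yS^{1-\beta}dt+\sqrt y\,S^{1-\beta/2}dW,\qquad S_0=1.
\end{equation}
Here $\lambda=1$, $G=S$, $k=yS^{-\beta}$ and $A=\frac{\beta^2}4\,y\mal I$. Squared Bessel processes of dimension greater than $2$ neither reach zero nor explode. By \eqref{e:bessel}, the local solution of \eqref{e:cev} therefore exists and stays positive on all of $[0,T]$.

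For $\nu=0$ this is the modified constant elasticity of variance model of Heath and Platen \cite{heath}. If also $\beta=1$, it is the minimal market model of \cite{platen} with zero net growth rate.

\begin{prop}\label{p:example}
In the market \eqref{e:cev}, $u_\beta$ is myopic and regular. If $\nu>0$, there is an equivalent local martingale measure.
\end{prop}

\begin{proof}
Each $A_t$ has moments of all orders. It is a functional of $B$ and hence exogenous. So $u_\beta$ is myopic by Theorem \ref{t:markets}.

Let $\rho$ be the first time at which $S$ leaves $(1/2,2)$ or $y$ reaches $2$. Up to $\rho$, the coefficients of $(S,y)$ and the processes $k$ and $D^x$ are bounded. Hence $P(\rho<h)=O(h^j)$ for every $j$, and $\{K_h>\delta\}\subset\{\rho<h\}$ for small $h$. By \eqref{e:bounds} and \eqref{e:product}, the left-hand side of \eqref{e:reg} is at most
$$CE(D^x_h\Phi^x_h1_{\{\rho<h\}})=CE(D^x_\rho\Phi^x_h1_{\{\rho<h\}})\le C\,E((\Phi^x_T)^2)^{1/2}P(\rho<h)^{1/2}=o(h^2).$$
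Since $K_h/h\to1$ almost surely, $\liminf E(K_h^2\wedge1)/h^2\ge1$. So $u_\beta$ is regular.

For $\nu>0$ define
$$Z:=\E\big(-\sqrt k\mal W-(\beta k/\nu)\mal B\big).$$
Both $Z$ and $ZS$ are positive local martingales, so it suffices to show $E(Z_T)=1$. Let $\tau_n=T\wedge\inf\{t:k_t\ge n\}$. By Novikov's criterion, $Q_n=Z_{\tau_n}\cdot P$ is a probability measure. Under $Q_n$, the processes
$$W^n=W+\int_0^{\cdot\wedge\tau_n}\sqrt{k}\,dt,\qquad B^n=B+\frac\beta\nu K_{\cdot\wedge\tau_n}$$
are Brownian motions. Substituting them into $k=yS^{-\beta}$ gives
$$k=\E(\nu B^n)\,\E(-\sqrt k\mal W^n)^\beta\qquad\text{on }[0,\tau_n].$$
By the maximal inequality for nonnegative supermartingales, $Q_n(\tau_n<T)\le n^{-1/2}+n^{-1/(2\beta)}$. Hence $E(Z_T)\ge Q_n(\tau_n=T)\to1$.
\end{proof}

For $\beta=1$, the optimal wealth and the amount held in the stock are
$$V_t=\exp\Big(\frac{S_t}{1/\log(1+x)+\frac12\int_0^ty_sds}\Big)-1,\qquad\vartheta_t=(1+V_t)\log(1+V_t).$$
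In contrast, no power utility function with $p>1$ is myopic in \eqref{e:cev}. It would be regular by the estimates above, and the third remark after Theorem \ref{t:main} rules this out.

\begin{remark}
The myopia of $u_\beta$ results from a cancellation. Take $\beta=1$ and $\nu=0$. With wealth $z$, stock price $s$ and remaining time $r$, the marginal indirect utility is $u_1'(z)+r/(2s)$. So the risk tolerance of the indirect utility exceeds $R(z)$ by $r/(2s|u_1''(z)|)$, and it grows with the horizon, as in \cite{gollier}. Merton's hedging demand \cite{merton} is exactly the negative of this excess. In the setting of \cite{kmk}, the two terms vanish separately.
\end{remark}

\begin{example}\textbf{(Myopia without an exogenous clock)}
Statement 2 of Theorem \ref{t:markets} fails for $\beta=1$. Let $T>1$, and let $\zeta=\pm1/2$ be symmetric, independent of $W$ and revealed at time $1$. Consider \eqref{e:cev} with $\beta=1$ and
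$$y_t=1+\zeta1_{\{W_1>0\}}1_{\{t>1\}}.$$
The clock $A$ is bounded, so $D^x$ is a martingale by Lemma \ref{l:classD}. The bounded martingale $L_s=E(A_t|\F_s)$ is constant apart from a jump at time $1$. So $[L,M]=0$, and $D^xL$ is a martingale too. Hence $1$ and $A_t$ are $D^x$-neutral, and $u_1$ is myopic. But for $t>1$, the variable $A_t$ reveals the sign of $W_1$ and is not exogenous.
\end{example}

\subsection*{Coefficients independent of the driving Brownian motion}
Let $X=\mu(y_-)\mal I+\sigma(y_-)\mal W$ satisfy Assumption \ref{a:market}, where the factor $y$ is independent of $W$. These are the generalized Black--Scholes models of \cite[Section 4]{kmk}. Here $(N,K)$ has the same law as $(-N,K)$. Hence $\alpha_1=0$ in the proof of Theorem \ref{t:main}, and \eqref{e:key} gives $\gamma'=0$. In each of these models, every regular myopic utility function therefore has constant relative risk aversion.

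\subsection*{Prices with jumps}
Finally, we show that Theorem \ref{t:main} needs continuous prices. Let $\tau$ be exponentially distributed. Let $\zeta$ be independent of $\tau$, with $P(\zeta=1/2)=2/3$ and $P(\zeta=-1/2)=1/3$. Consider $X=\zeta1_{[\tau,\infty)}$ in its own filtration. Up to $\tau$, every predictable strategy agrees with a deterministic function $\vartheta$. Hence
$$E(u(V_t))=u(x)P(\tau>t)+\int_0^tE\big(u(x+\vartheta(s)\zeta)\big)P(\tau\in ds).$$
For every $t$, this is maximized by the nonzero constant that solves the one-period problem. So every utility function is myopic in this market.

\appendix
\section{Appendix}
The first lemma collects the properties of neutral random variables used above.

\begin{lemma}\label{l:neutral}
Let $D\in\D$ be strictly positive on $[0,t]$. Let $H$ be $\F_t$-measurable with $D_tH$ integrable, and let $L$ be its forecast process. Put $M^{D,i}:=M^i-D^{-1}\mal[D,M^i]$.
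\begin{enumerate}
\item $H$ is $D$-neutral if and only if $E(D_tHM^{D,i}_\tau)=0$ for all $i$ and all stopping times $\tau\le t$ such that $M^{D,i}$ is bounded on $[0,\tau]$. In particular, the $D$-neutral variables form a closed subspace of $L^1(D_t\cdot P)$.
\item Let $H$ be $D$-neutral. Then $L$ and $L(\vartheta\mal M)$ are local martingales for all $\vartheta\in L(M)$. If $H\ge0$ and $D'\in\D$, then
$$E(D'_tH|\F_\sigma)\le D'_\sigma L_\sigma$$
for all stopping times $\sigma\le t$. Equality holds if $D'/D$ is bounded. If in addition $D'>0$, then $H$ is $D'$-neutral.
\end{enumerate}
\end{lemma}

\begin{proof}
The process $U=DL$ is a martingale, and $[U,M^i]=L_-\mal[D,M^i]+D\mal[L,M^i]$. Integration by parts gives
$$UM^{D,i}=M^{D,i}\mal U+U_-\mal M^i+D\mal[L,M^i].$$
The last term is continuous and of finite variation. So $UM^{D,i}$ is a local martingale if and only if $[L,M^i]=0$. For $\tau$ as in Statement 1, the stopped process $(UM^{D,i})^\tau$ is of class (D). It is therefore a local martingale if and only if its expectation vanishes at all stopping times. Since $E(U_\tau M^{D,i}_\tau)=E(D_tHM^{D,i}_\tau)$ for all such $\tau$, Statement 1 follows by localization.

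If $H$ is $D$-neutral, then $[L,D]=0$ and hence $dL=(dU-L_-dD)/D$. So $L$ is a local martingale, and so is its product with any stochastic integral with respect to $M$. For $H\ge0$ and $D'\in\D$, the local martingale $D'L$ is nonnegative and thus a supermartingale. If $D'/D$ is bounded, $D'L$ is dominated by a multiple of $U$ and is a martingale. If also $D'>0$, this shows that $L$ is the forecast process of $H$ relative to $D'$.
\end{proof}

The second lemma plays the role for $u_\beta$ that \cite[Lemma A.1]{kmk} plays for power utility.

\begin{lemma}\label{l:classD}
Let $\beta,x>0$, $j\in\mathbb N$ and $\tau_j=T\wedge\inf\{t:A_t>j\}$. Then the process $D^x$ from \eqref{e:solution}, stopped at $\tau_j$, is of class (D).
\end{lemma}

\begin{proof}
Write $a=u_\beta'(x)^\beta$. By \eqref{e:bessel} and It\^o's formula,
$$U:=(a/2+2A)^{-1-1/\beta}\exp\Big(\frac{Y}{a/2+2A}\Big)$$
is a positive local martingale. By \eqref{e:bounds},
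$$D^x\le a^{-1/\beta}\exp\Big(\frac{Y}{a+2A}\Big).$$
Put $r=(a+2j)/(a/2+2j)>1$. On $[0,\tau_j]$ we have $r/(a+2A)\le1/(a/2+2A)$, and hence $(D^x)^r\le CU$. Thus $E((D^x_\tau)^r)\le CU_0$ for all stopping times $\tau\le\tau_j$.
\end{proof}

\end{document}
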